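# ESTIMATING INTEGRATED SQUARED DERIVATIVES OF A COMPOSITE DENSITY: BEST EXPONENTS OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We estimate $\int|\nabla^kf|^2$ when $f=g\circ h$ is a density on the $d$-dimensional torus. Both factors are unknown. The map $h$ has $t\le d$ components and Hölder smoothness $\beta>\max(1,k)$, and $g$ has smoothness $s>k$. For all such parameters we find the minimax rate up to logarithmic factors. It is the slowest of $n^{-1/2}$, the Bickel–Ritov rate for $h$, and the Bickel–Ritov rate for $g$ in the effective dimension
$$w=\min\{d,\ d/\beta+\max(t,d/\beta)\}.$$
The nonparametric information bound is attained if $\beta>2k+d/4$ and $s>2k+w/4$. If $k=0$, $s\le1$ and $2\le\beta\le d/t$, no estimator has a better exponent than the one-step estimator. We also identify a second dimension $w^*$, which exceeds $w$ whenever $w<d$. Its exponent is attained with polynomially many arithmetic operations, and cannot be improved by any U-statistic of order $n^{o(1)}$ with a nonrandom kernel.

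*AMS subject classification:* 62G05, 62G20.

*Key words and phrases:* quadratic functional, composite function, information bound, minimax rate, U-statistic.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ in $d$ dimensions, and let $\theta_k(f)=\int|\nabla^kf|^2$. The bias of the one-step estimator of $\theta_0$ is the squared error of the density estimate on which it is built. That estimate must therefore converge faster than $n^{-1/4}$ for the bias to be negligible.

Bickel and Ritov (1988) discovered that this requirement is unnecessary on Hölder classes. A second order U-statistic is efficient as soon as the smoothness exceeds $2k+1/4$, and below that level the information bound cannot be reached. In $d$ dimensions the level is $2k+d/4$; see Birgé and Massart (1995) and Laurent (1996). Robins *et al.* (2008) developed the idea into the theory of higher order influence functions.

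These methods use a known linear space that approximates $f$. Much present practice instead learns a few nonlinear features from the data and relies on the $n^{-1/4}$ rule (Chernozhukov *et al.*, 2018). The basic model for learned features is a composition $g\circ h$. Estimation of the function itself in such models is treated by Juditsky, Lepski and Tsybakov (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020). For functionals, Balakrishnan, Kennedy and Wasserman (2023) show that one-step estimators are optimal when only the accuracy of a preliminary estimate is assumed. Their alternatives need not be compositions. Gu (2026) applies upper bounds for black-box learners to compositional nuisance functions. These results do not determine the best rate for $\theta_k$ when $f=g\circ h$.

We determine it, up to logarithms, for one composition on the torus with an inner map of smoothness greater than one. The dimensions $t\le d$ are arbitrary, so a single scalar feature is included. The gain found by Bickel and Ritov survives in part for some parameters and vanishes for others. We also show that U-statistics with nonrandom kernels may need an order growing as a power of $n$ to reach the best rate.

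The main difficulty is the lower bound. The two factors act on the same variables, and smoothness prevents $h$ from being perturbed freely in separate cells. Our prior tilts the level sets of $h$ at every scale, and Plancherel's theorem shows that the resulting oscillations are nearly orthogonal to any fixed bounded function.

## 2. Main results: the estimators and their rates

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $a>0$, let $m$ be the largest integer less than $a$. The $C^a$ norm of a function is the largest supremum of a derivative of order at most $m$, plus the largest $(a-m)$-Hölder constant of a derivative of order $m$. Fix integers $k\ge0$ and $1\le t\le d$, and numbers
$$s>k,\qquad \beta>\max(1,k),\qquad L>1 .$$
Let $\boldsymbol H$ be the set of maps $h(x)=Ax+v(x)$ from $\mathbb T^d$ to $\mathbb T^t$, where $A$ is an integer matrix with entries bounded by $L$ and the components of $v$ are periodic with $C^\beta$ norm at most $L$. Let $\boldsymbol F$ be the set of probability densities $g\circ h$ with $h\in\boldsymbol H$ and $\|g\|_{C^s(\mathbb T^t)}\le L$. In terms of Fourier coefficients, with $0^0=1$,
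$$\theta_k(f)=\sum_{\xi\in\mathbb Z^d}(2\pi|\xi|)^{2k}|\hat f(\xi)|^2 .$$
The risk of an estimator $T$ is $R_n(T)=\sup_{f\in\boldsymbol F}[E_f\{T-\theta_k(f)\}^2]^{1/2}$.

Positive constants $c,C$ depend only on $d,t,k,s,\beta,L$. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for all large $n$. Put $D=d/\beta$ and
$$w=\min\{d,\ D+\max(t,D)\},\qquad w^*=\min\{d,\ 2D+t-t/\beta\},\tag{2.1}$$
$$\gamma(u)=\min\Big\{\frac{4(\beta-k)}{4\beta+d},\ \frac{4(s-k)}{4s+u}\Big\}.\tag{2.2}$$
Then $w\le w^*\le d$, and $w<w^*$ whenever $w<d$.

We now describe the estimators. Let $u$ be $w$ or $w^*$, and put
$$r=n^{-\gamma(u)},\qquad \sigma=\min(s,\beta),\qquad \Omega=r^{-1/\{2(\sigma-k)\}}.$$
For $\omega=1,2,4,\dots$, let $T_\omega$ multiply $\hat f(\xi)$ by $(|\xi|/\omega)^k$ on the shell $\omega/2<|\xi|\le\omega$, and by zero elsewhere. The first shell also includes $\xi=0$. Thus $\theta_k(f)=\sum_\omega(2\pi\omega)^{2k}\|T_\omega f\|_2^2$.

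We spend $o(n)$ observations on choosing finite dimensional spaces $\hat V_\omega\subset L_2$, with orthonormal bases $\{e_{\omega l}\}$. From the remaining $n_2$ observations we form
$$\hat\theta_k=\sum_{\omega\le\Omega}\frac{(2\pi\omega)^{2k}}{n_2(n_2-1)}\sum_{i\ne j}\sum_l(T_\omega e_{\omega l})(X_i)\,(T_\omega e_{\omega l})(X_j).\tag{2.3}$$
The spaces are constructed in Section 3. The reason this can work is that a space close to $f$ may be much easier to find than a function close to $f$.

**Theorem 1:** *With $u=w$, the spaces in (2.3) can be chosen so that the following hold.*

(i) *If $\beta>2k+d/4$ and $s>2k+w/4$, that is, if $\gamma(w)>1/2$, then*
$$\sup_{f\in\boldsymbol F}\ nE_f\Big[\hat\theta_k-\theta_k(f)-\frac2n\sum_{i=1}^n\{(-\Delta)^kf(X_i)-\theta_k(f)\}\Big]^2\to0 .$$
*Thus $\hat\theta_k$ attains the nonparametric information bound $4\operatorname{var}\{(-\Delta)^kf(X_1)\}$.*

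(ii) *If $\gamma(w)\le1/2$, then $R_n(\hat\theta_k)\lesssim n^{-\gamma(w)}$.*

**Theorem 2:** *For large $n$, every estimator $T$ satisfies $R_n(T)\ge cn^{-1/2}$ and $R_n(T)\gtrsim n^{-\gamma(w)}$.*

The estimator of Theorem 1 searches exponentially many spaces. Call an estimator *polynomially computable* if it is obtained from the values of $n^{O(1)}$ fixed functions at the observations by $n^{O(1)}$ arithmetic operations and comparisons. Constants that do not depend on the data, such as inner products of fixed functions, are taken as given.

**Theorem 3:** (i) *Theorem 1 holds with $w^*$ in place of $w$ for a polynomially computable estimator.*

(ii) *If $T$ is a U-statistic of order $m\le n$ with a nonrandom square integrable kernel, which may depend on $n$, then*
$$R_n(T)\gtrsim(n\sqrt m)^{-4(s-k)/(4s+w^*)} .$$
*Consequently $R_n(T)\ge n^{-\min\{1/2,\gamma(w^*)\}-o(1)}$ when $m=n^{o(1)}$.*

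To compare these results with earlier ones, take $k=0$ and $s\le1$. The $\epsilon$-entropy of $\boldsymbol F$ is $O(\epsilon^{-\max(t,D)/s})$. A density estimate based on this bound (Yang and Barron, 1999) gives a one-step estimator whose bias has exponent $2s/\{2s+\max(t,D)\}$. Ignoring the composition gives $4s/(4s+d)$.

* If $D<t$ and $t+D<d$, then $\gamma(w)=4s/(4s+t+D)$ is larger than both.
* If $2\le\beta\le d/t$, then $\gamma(w)=2s/(2s+D)$ is the one-step exponent. Here the $n^{-1/4}$ rule marks the true limit of root-$n$ estimation.

For example, let $k=0$, $t=1$ and $d=\beta=3$. The critical values of $s$ are as follows.

| Setting | Critical $s$ |
|---|---|
| $h(x)=x_1$ known | $1/4$ |
| $h$ unknown (Theorems 1 and 2) | $1/2$ |
| $h$ unknown (the two bounds of Theorem 3) | $2/3$ |
| no composite structure | $3/4$ |

Bounds like Theorem 3(ii) are commonly read as evidence of computational hardness (Kunisky, Wein and Bandeira, 2019). We prove no lower bound on running time, and we do not claim that nonrandom kernels attain the bound in (ii). The powers of $\log n$ are not determined, so root-$n$ estimability at $\gamma(w)=1/2$ is left open.

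## 3. Proofs

We state three lemmas and prove them at the end of the section.

**Lemma 1:** *Let $f\le L$ be a density, $B$ a known contraction of $L_2$, and $\delta(W)$ the squared distance from $Bf$ to $W$. Consider at most $e^H$ finite dimensional spaces, where $H\ge1$. Suppose they contain a common subspace and exceed its dimension by at most $N$. From $\lfloor n/\log^3n\rfloor$ observations one can select $\hat W$ among them so that, except with probability $n^{-A}$,*
$$\delta(\hat W)\le(1+\log^{-2}n)\min_W\delta(W)+\tau,\qquad \tau\lesssim\sqrt{H(N+H)}/n .$$
*Here $A$ is any fixed number. If $H=O(\log n)$, the number of operations is polynomial in $n$ and the dimensions of the spaces.*

The order $\sqrt{NH}/n$ is familiar from Laurent and Massart (2000) in the Gaussian model. Here the projected observations need only have bounded covariance.

A *library* is a finite family of subspaces of $L_2$. We say its *cost* is at most $H(N+H)$ if it has at most $e^H$ members, $H\ge1$, each of dimension at most $N$. The degree of a trigonometric polynomial is the largest Euclidean norm of its frequencies.

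**Lemma 2:** *Let $K\ge1$ and $1/n\le a\le1$. There are $O(\log n)$ libraries, each of cost $\lesssim K^{D+\max(t,D)}a^{-D}$, with the following property. If $h\in\boldsymbol H$ and $\phi$ is a trigonometric polynomial on $\mathbb T^t$ of degree at most $K$ with $|\phi|\le1$, then $\phi\circ h$ is within $Ca\log n$ of a sum of spaces, one from each library.*

For a random variable $Y$, write $\|Y\|_{(j)}=(E|Y|^j)^{1/j}$.

**Lemma 3:** *Let $K$ be a large integer and $\Lambda=\log K$. For each of the bounds* (a), (b) *below there is a random function $\psi=\Gamma\circ h$ with these properties. The map $h$ is in $\boldsymbol H$, and $\Gamma$ is a trigonometric polynomial of degree at most $CK$ with $|\Gamma|\le2\Lambda$. Also $\int\psi=0$ and $\theta_k(\psi)\ge cK^{2k}$. Finally, the bound holds for every fixed $F$ with $|F|\le1$ and every integer $j\ge1$:*
$$\text{(a)}\quad\Big\|\int\psi F\Big\|_{(j)}\le\Lambda^Cj\,K^{-w/2};\qquad\quad\text{(b)}\quad\Big\|\int\psi F\Big\|_{(j)}\le\Lambda^Cj^{3/2}K^{-w^*/2}.$$

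*Proof of Theorem 1:* The first two steps apply to both $u=w$ and $u=w^*$.

*Step 1. Reduction to the choice of spaces.* Let $\Omega_s=r^{-1/\{2(s-k)\}}$ and $\Omega_\beta=r^{-1/\{2(\beta-k)\}}$, so that $\Omega$ is the larger of the two. By (2.2),
$$\Omega_s^{4s+u}\le n^2,\qquad\Omega_\beta^{4\beta+d}\le n^2.\tag{3.1}$$
For a shell $\omega\le\Omega$, put $\epsilon=r^{1/2}\omega^{-k}$ and $\lambda=n\epsilon^2$. Then $\epsilon\ge\Omega^{-\sigma}\ge n^{-1/2}$. We shall arrange that
$$\dim\hat V_\omega\lesssim\lambda^2\ \text{ always},\qquad \operatorname{dist}(T_\omega f,\hat V_\omega)\lesssim\epsilon\ \text{ with probability at least }1-n^{-4}.\tag{3.2}$$

Assume (3.2). Let $\mu=T_\omega f$, let $\Pi$ be the projection on $\hat V_\omega$, and let $\mathbb P$ be the empirical measure of the last $n_2$ observations. Given $\hat V_\omega$, the unweighted U-statistic for this shell equals
$$\|\Pi\mu\|_2^2+2(\mathbb P-P_f)T_\omega\Pi\mu$$
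plus a degenerate term with variance at most $C\dim\hat V_\omega/n^2\lesssim\epsilon^4$. Replacing $\Pi\mu$ by $\mu$ causes a root mean square error $\lesssim\epsilon^2+\epsilon n^{-1/2}+n^{-2}\lesssim\epsilon^2$.

Since $\beta>1$, we have $\|f\|_{C^\sigma}\le C$, and hence $\|T_\omega f\|_2\le C\omega^{-\sigma}$. The omitted shells therefore contribute $O(r)$ to $\theta_k$. Summing over the $O(\log n)$ retained shells gives
$$\big\|\hat\theta_k-\theta_k(f)-2(\mathbb P-P_f)(-\Delta)^kf_\Omega\big\|_{(2)}\lesssim r,$$
where $f_\Omega$ is the part of the Fourier series in those shells.

In case (i), $\sigma>2k$. Thus $(-\Delta)^kf_\Omega\to(-\Delta)^kf$ in $L_2$, uniformly over $\boldsymbol F$. As $n_2/n\to1$, (i) follows. In case (ii), the linear term has standard deviation
$$\lesssim n^{-1/2}(1+\Omega^{2k-\sigma})\le n^{-1/2}+\Omega^{2k-2\sigma}\le2r,$$
which gives (ii).

If $s\ge\beta$ or $u=d$, then (3.1) gives $\lambda^2\ge\Omega^d$. The space of all trigonometric polynomials of degree at most $\omega$ then satisfies (3.2). From now on, assume $s<\beta$ and $u<d$.

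*Step 2. Frequency blocks of $g$.* Let $S_M$ multiply Fourier coefficients by $\eta(|\xi|/M)$, where $\eta$ is smooth and nonincreasing, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. These operators are uniformly bounded on each $C^b$, and $\|v-S_Mv\|_\infty\le CM^{-b}\|v\|_{C^b}$.

Put $g_1=S_1g$, and $g_K=(S_K-S_{K/2})g$ for $K=2,4,\dots$. Then $|g_K|\le CK^{-s}$. Let $K_*$ be the largest power of 2 not exceeding $\epsilon^{-1/s}$. The blocks beyond $K_*$ sum to $O(\epsilon)$. We distinguish two cases.

* *Case A: $k=0$ or $\omega\le\Omega_\beta$.* Let $B$ be the identity, and let $\mathcal K$ consist of all dyadic $K\le K_*$.
* *Case B: $k\ge1$ and $\omega>\Omega_\beta$.* Let $B=S_{2\omega}-S_{\omega/2}$, and let $\mathcal K$ consist of the dyadic $K$ with $c_0\omega<K\le K_*$, where $c_0$ is a small constant.

In both cases $B$ is a contraction and $T_\omega B=T_\omega$. We claim that
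$$\Big\|Bf-B\sum_{K\in\mathcal K}g_K\circ h\Big\|_2\lesssim\epsilon,\tag{3.3}$$
$$K^u(\epsilon K^s)^{-D}\le C\lambda^2\qquad(K\in\mathcal K\cup\{K_*\}).\tag{3.4}$$

Only Case B of (3.3) needs proof. Let $g^0$ be the sum of the blocks with $K\le c_0\omega$. Its Lipschitz constant is bounded, because $s>k\ge1$. Put $M=\omega/\log^2n$ and $\tilde h=Ax+S_Mv$. Then
$$|g^0\circ h-g^0\circ\tilde h|\le CM^{-\beta}\lesssim\omega^{-\beta}\le\epsilon .$$
A trigonometric polynomial $p$ of degree $M$ satisfies $|p(x+iy)|\le\|p\|_\infty e^{2\pi M|y|}$. Applied to $\nabla\tilde h$, this gives $|\operatorname{Im}\tilde h(x+iy)|\le C/M$ for $|y|\le1/M$. Applied next to $g^0$, it gives $|g^0\circ\tilde h|\le Ce^{Cc_0\omega/M}$ on the same strip. Shift the contour of integration. For $|\xi|\ge\omega/4$, the Fourier coefficient of $g^0\circ\tilde h$ is then at most
$$C\exp\{-(\pi/2-Cc_0)\log^2n\}.$$
The operator $B$ retains only polynomially many frequencies, all with $|\xi|\ge\omega/4$. This proves (3.3).

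Inequality (3.4) reads $K^{u-sD}\le Cn^2\epsilon^{4+D}$. At $K=\epsilon^{-1/s}$, and so at $K_*$, it follows from $\epsilon\ge\Omega_s^{-s}$ and (3.1). In Case A we have $\epsilon\ge\Omega_\beta^{-\beta}$. The inequality then holds at $K=1$ too, and hence in between.

In Case B, each $K\in\mathcal K$ satisfies $\epsilon\ge cr^{1/2}K^{-k}$ and $K\le\Omega_s$. It suffices to check
$$K^{u-sD}\le n^2(r^{1/2}K^{-k})^{4+D}$$
at $K=1$ and at $K=\Omega_s$. At $K=1$ it follows from $r^{1/2}\ge\Omega_\beta^{-\beta}$ and the second part of (3.1). At $K=\Omega_s$ it is the first part of (3.1).

It remains to find $\hat W$ with $\dim\hat W\lesssim\lambda^2$ and, with probability at least $1-n^{-4}$,
$$\delta(\hat W)=\operatorname{dist}(Bf,\hat W)^2\lesssim\epsilon^2.\tag{3.5}$$
Then $\hat V_\omega=T_\omega\hat W$ satisfies (3.2).

*Step 3. Selection.* Now $u=w=D+\max(t,D)$. Apply Lemma 2 for each $K\in\mathcal K$, with $a=\epsilon K^s$ and $\phi=cK^sg_K$, and map the resulting spaces by $B$. By (3.3) and (3.4) we obtain $J=O(\log^2n)$ libraries $\mathcal L_j$, each of cost $\lesssim\lambda^2$. For every $f\in\boldsymbol F$ there are $V_j^*\in\mathcal L_j$ with
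$$\delta(V_1^*+\dots+V_J^*)\lesssim\epsilon^2.$$
Let $H_j,N_j$ be the parameters of $\mathcal L_j$, and order the libraries so that $H_1\le\dots\le H_J$.

Start from $W(V_1,\dots,V_J)=V_1+\dots+V_J$. For $j=J,\dots,1$, take a fresh subsample. For every $(V_1,\dots,V_{j-1})$, use Lemma 1 to select $W(V_1,\dots,V_{j-1})$ from
$$\{W(V_1,\dots,V_{j-1},V):V\in\mathcal L_j\}.$$
These candidates contain $V_1+\dots+V_{j-1}$ and exceed its dimension by at most $\sum_{i\ge j}N_i\lesssim\lambda^2/H_j$. Also $H_j\lesssim\lambda$. The additive loss in Lemma 1 is therefore $\lesssim\lambda/n=\epsilon^2$.

Let $\hat W$ be the space selected at $j=1$. Apply the guarantee of Lemma 1 to the $J$ selections that follow $(V_1^*,\dots,V_{j-1}^*)$, conditioning each time on the subsamples already used. Since $(1+\log^{-2}n)^J\le C$, we obtain (3.5). Moreover $\dim\hat W\le\sum N_j\lesssim\lambda^2$. All shells may share the subsamples, so only $O(n/\log n)$ observations are spent. □

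*Proof of Theorem 2:* The bound $cn^{-1/2}$ follows from the regular submodel $1+a\cos2\pi x_1$, with $a$ in a fixed interval of small positive numbers.

Next, consider any prior on densities $1+\epsilon\psi\in\boldsymbol F$ such that $\epsilon^2\theta_k(\psi)\ge\vartheta$. Let $P_1$ be the resulting mixture law of the sample, and $P_0$ its law under the uniform density. Let $\psi'$ be an independent copy of $\psi$. Then
$$\frac{dP_1}{dP_0}=\sum_{S\subset\{1,\dots,n\}}\epsilon^{|S|}E_\psi\prod_{i\in S}\psi(X_i).$$
The terms are orthogonal under $P_0$, with squared norms $\epsilon^{2|S|}E(\int\psi\psi')^{|S|}$.

Let $T$ be a sum of square integrable functions, each of at most $m$ observations. It is orthogonal to the terms with $|S|>m$. By the Cauchy–Schwarz inequality and $\binom nj\le(en/j)^j$,
$$(E_1T-E_0T)^2\le\operatorname{var}_0(T)\sum_{j=1}^m\Big(\frac{en\epsilon^2}{j}\Big\|\int\psi\psi'\Big\|_{(j)}\Big)^j .$$
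Since $\theta_k(1+\epsilon\psi)=\theta_k(1)+\epsilon^2\theta_k(\psi)$, we also have $E_1T-E_0T\ge\vartheta-2R_n(T)$. Hence
$$\max_{j\le m}\frac{en\epsilon^2}{j}\Big\|\int\psi\psi'\Big\|_{(j)}\le\frac12\quad\Longrightarrow\quad R_n(T)\ge\vartheta/3.\tag{3.6}$$
With $m=n$ this covers every estimator of finite risk.

First take the prior of Bickel and Ritov. Let $\psi$ consist of $K^d$ disjoint rescaled copies of a smooth bump with integral zero, with independent random signs, and let $\epsilon=cK^{-\beta}$. To see that $1+\epsilon\psi\in\boldsymbol F$, take $g(y)=1+c_1y_1$ near the origin and $h=(\epsilon\psi/c_1,0,\dots,0)$. Khintchine's inequality gives $\|\int\psi\psi'\|_{(j)}\le C\sqrt j\,K^{-d/2}$. With $K=\lceil Cn^{2/(4\beta+d)}\rceil$, (3.6) yields
$$R_n(T)\ge cn^{-4(\beta-k)/(4\beta+d)}.$$

Now take $\psi$ from Lemma 3(a) and $\epsilon=K^{-s}\Lambda^{-2}$. Bernstein's inequality gives $\|\epsilon\Gamma\|_{C^s}\le C/\Lambda$, so $1+\epsilon\psi\in\boldsymbol F$ for large $K$. Condition on $\psi'$ and apply the lemma to $F=\psi'/(2\Lambda)$. The hypothesis of (3.6) then holds once $n\Lambda^CK^{-2s-w/2}\le1$. This is true for some $K\lesssim n^{2/(4s+w)}$, and so
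$$R_n(T)\ge c\epsilon^2K^{2k}\gtrsim n^{-4(s-k)/(4s+w)}.\qquad□$$

*Proof of Theorem 3:* (i) By Steps 1 and 2 above, we may assume $s<\beta$ and $u=w^*=2D+t-t/\beta<d$, and we need only produce $\hat W$. We use a search over a dyadic tree, as in Donoho (1999) and Le Pennec and Mallat (2005).

Regard $h$ as a map from $\mathbb R^d$ to $\mathbb R^t$. Let $\ell_K$ be the largest power of $1/2$ not exceeding $K^{-1/\beta}$, and let $\ell_*=\ell_{K_*}$. Consider the tree of dyadic subcubes of $[0,1)^d$ with side at least $\ell_*$. Write $2R$ for the concentric double of a cube $R$.

A *label* for a cube of side $\ell$ is an $\mathbb R^t$-valued polynomial of degree less than $\beta$ whose derivatives of each order $j$ at the centre are multiples of $\ell^{\beta-j}$. We require these derivatives to be within $C\ell^{\beta-j}$ of those of the parent's label at the same point. At the root they are compared with zero.

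Each label permits $O(1)$ labels at a child, so there are $n^{O(1)}$ labelled paths. Since $\sum\ell^{\beta-1}<\infty$, every label has gradient bounded by $C$ on its doubled cube. Rounding the Taylor polynomials of $h$ gives a permitted labelling, which we call *true*. Its labels $P_R$ satisfy $|h-P_R|\le C\ell^\beta$ on $2R$.

Fix a leaf $Q$ and $K\in\mathcal K$. Put $a=\epsilon K^s$, and let $P$ be the label of the cube of side $\ell_K$ containing $Q$. Cut $2Q$ into equal cubes of side
$$\rho\asymp\min\{\ell_*,(a/K)^{1/\beta}\},$$
and cut these again according to the value of $\lfloor KP(x)\rfloor\in\mathbb Z^t$. Let $V_{Q,K}$ consist of the functions $1_QBv$, where $v$ vanishes outside $2Q$ and is a polynomial of degree at most $C\log n$ on each piece. Since $\rho\le CK^{-1/\beta}$, inequality (3.4) at $K$ and at $K_*$ gives
$$\dim V_{Q,K}\lesssim\ell_*^d\rho^{-d}(1+K\rho)^t\lesssim\ell_*^dK^{t-t/\beta}\max\{K_*^D,(K/a)^D\}\lesssim\ell_*^d\lambda^2K^{-D}.\tag{3.7}$$
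It also gives $\lambda\ell_*^d\ge c$.

Suppose the labels are true. On each cube of side $\rho$, the map $h$ is within $Ca/K$ of a Taylor polynomial $P'$. On each piece, $P'$ stays within $C/K$ of one point. Expand $g_K$ about that point to order $\lceil\log n\rceil$. Bernstein's inequality shows that $g_K\circ h$ is then uniformly within $C\epsilon$ of a piecewise polynomial $v$ on $2Q$.

In Case B the kernel of $B$ has bounded $L_1$ norm. Its mass beyond distance $\ell_*/2$ is smaller than any power of $1/n$, because $\omega\ell_*\ge c\omega^{1-1/s}\ge n^c$. So in both cases $Bv$ is within $C\epsilon$ of $B(g_K\circ h)$ on $Q$. By (3.3), the true labelling satisfies $\delta(\sum_{Q,K}V_{Q,K})\lesssim\epsilon^2$.

Now work from the leaves to the root, with a fresh subsample at each level. For each cube $R$, of side $\ell$, and each labelled path to its parent, select a label for $R$ as follows. Each possible label, together with the choices already made below it, defines a candidate $\sum_{Q\subset R}\sum_KV_{Q,K}$. The candidates share the terms with $\ell_K>\ell$. By (3.7), their other terms have total dimension $\lesssim\lambda^2\ell^{2d}$. Apply Lemma 1 with the contraction $1_RB$ and $H=O(1)$. The additive loss is $\lesssim\lambda\ell^d/n=\epsilon^2\ell^d$.

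Squared distances add over disjoint cubes. Following the true paths, each level therefore costs a factor $1+\log^{-2}n$ and an additive term $\lesssim\epsilon^2$. A union bound over the cubes gives (3.5) at the root, and (3.7) gives $\dim\hat W\lesssim\lambda^2$.

There are $n^{O(1)}$ selections. Every space used is spanned by part of a fixed list of $n^{O(1)}$ functions. Hence the estimator is polynomially computable.

(ii) Repeat the last paragraph of the proof of Theorem 2 with Lemma 3(b). The hypothesis of (3.6) now holds once $n\sqrt m\,\Lambda^CK^{-2s-w^*/2}\le1$. Taking $K\lesssim(n\sqrt m)^{2/(4s+w^*)}$ gives the first assertion. The second follows by combining it with Theorem 2. □

*Proof of Lemma 1:* Let $Z_1,\dots,Z_\nu$ be i.i.d. in $\mathbb R^N$, with mean $\mu$ and $E\langle Z_1,e\rangle^2\le L$ for all unit vectors $e$. We first show that for $x\ge1$ there is a statistic $\hat q$ such that, with probability at least $1-3e^{-x}$,
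$$\big|\hat q-|\mu|^2\big|\le C\big\{|\mu|\sqrt{x/\nu}+\sqrt{x(N+x)}/\nu\big\}.\tag{3.8}$$
If $x>c\nu$, take $\hat q=0$. Otherwise split the first half of the sample into $m=\lceil C_0x\rceil$ equal blocks, with means $Y_1,\dots,Y_m$. Each of the following three statements holds with probability at least $1-e^{-x}$.

First, all but $m/8$ blocks satisfy $|\langle Y_i-\mu,\mu\rangle|\le C|\mu|\sqrt{m/\nu}$. This follows from the inequalities of Chebyshev and Hoeffding.

Second, for every unit vector $e$, all but $m/8$ blocks satisfy $|\langle Y_i-\mu,e\rangle|\le b$, where $b=C_1\sqrt{(N+m)/\nu}$. The argument is that of Lugosi and Mendelson (2019). Put $\varphi(y)=\min\{1,(2|y|/b-1)_+\}$. Chebyshev's inequality, symmetrization and contraction give
$$E\sup_e\frac1m\sum_i\varphi(\langle Y_i-\mu,e\rangle)\le\frac{Cm}{\nu b^2}+\frac Cb\sqrt{\frac N\nu}\le\frac1{16}.$$
The bounded differences inequality completes the argument.

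Third, let $\mu_S$ be the projection of $\mu$ on $S=\operatorname{span}(Y_1,\dots,Y_m)$. The second half of the sample yields $\hat\mu\in S$ with $|\hat\mu-\mu_S|\le C\sqrt{m/\nu}$. To obtain it, take a $1/2$-net of the unit sphere of $S$ with at most $5^m$ points. Estimate $\langle\mu,e\rangle$ at each point by a median of $O(m)$ block means. Then choose $\hat\mu$ to minimize the largest discrepancy from these estimates.

Put $z=\hat\mu-\mu_S$. Since $Y_i\in S$,
$$\langle Y_i,\hat\mu\rangle=|\mu|^2+\langle Y_i-\mu,\mu\rangle+\langle\mu,z\rangle+\langle Y_i-\mu,z\rangle .$$
At least three quarters of these numbers satisfy (3.8). We take $\hat q$ to be their median.

Now let $W,W'$ be candidates, and let $\{e_l\}$ be an orthonormal basis of the orthogonal complement of $W$ in $W+W'$. It has at most $N$ elements. The vector $((B^*e_l)(X))_l$ satisfies the moment condition above, and its mean has squared norm $\delta(W)-\delta(W+W')\le\delta(W)$.

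Apply (3.8) to every ordered pair, with $x=2H+(A+2)\log n$, and subtract the estimates for $(W,W')$ and $(W',W)$. With $\kappa=1/(8\log^2n)$, this gives statistics satisfying, simultaneously,
$$|M(W,W')-\delta(W)+\delta(W')|\le\kappa\{\delta(W)+\delta(W')\}+\tau',\qquad\tau'\lesssim\sqrt{H(N+H)}/n .$$
Let $\hat W$ minimize $\max_{W'}M(W,W')$, and let $W^*$ minimize $\delta$. Then
$$(1-\kappa)\delta(\hat W)-(1+\kappa)\delta(W^*)-\tau'\le M(\hat W,W^*)\le\max_{W'}M(W^*,W')\le2\kappa\delta(W^*)+\tau',$$
which proves the inequality of the lemma.

If $H=O(\log n)$, replace $\hat q$ by the median of $O(x)$ U-statistics with kernel $\langle Z_i,Z_j\rangle$, computed on disjoint blocks. By Chebyshev's inequality this loses only a factor $\sqrt x$ in (3.8), and it needs polynomially many operations. □

*Proof of Lemma 2:* A $C^\beta$ ball on $\mathbb T^d$ has a uniform $\eta$-net whose size has logarithm at most $C\eta^{-D}$ (Kolmogorov and Tikhomirov, 1959). Indexing linear spaces by such a net of inner functions is a device of Baraud and Birgé (2014).

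Let $\eta_j=2^{-j}/K$ and $N_j=\eta_j^{-D}$ for $0\le j\le j_1$, where $a/2<2^{-j_1}\le a$. Apply $S_{\eta_j^{-1/\beta}}$ to an $\eta_j$-net for the periodic part of $h$. This gives a set of at most $e^{CN_j}$ maps, among which is a map $h_j$ with the same matrix $A$ as $h$ and with $|h-h_j|\le C\eta_j$. Its periodic part has bounded $C^\beta$ norm and degree at most $\eta_j^{-1/\beta}$. Bernstein's inequality gives $|\phi\circ h-\phi\circ h_{j_1}|\le Ca$.

Put $M^2=K^{D+\max(t,D)}a^{-D}$. Then $N_0\le M$ and $K^tN_{j_1}\le CM^2$. Let $j_0$ be the largest $j\le j_1$ with $N_j\le M$. Given $h_{j_0}$, the function $\phi\circ h_{j_0}$ lies in a space of dimension $O(K^t)$. These spaces form a library of cost at most $CN_{j_0}(K^t+N_{j_0})\le CM^2$.

For $j_0<j\le j_1$, write
$$\phi\circ h_j-\phi\circ h_{j-1}=G_j\cdot K(h_j-h_{j-1}),\qquad G_j=\frac1K\int_0^1\nabla\phi\{h_{j-1}+y(h_j-h_{j-1})\}\,dy .$$
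The factor $K(h_j-h_{j-1})$ is bounded by $C2^{-j}$ and lies in a fixed space of dimension $O(N_j)$.

Let $b=2^ja$. By Bernstein's inequality, $G_j$ changes by $O(b)$ when $\phi$ changes by $b$ and $h_j,h_{j-1}$ change by $b/K$. The possible functions $G_j$ thus have a $Cb$-net whose size has logarithm at most
$$H_j=C\{K^t\log n+(K/b)^D\}.$$
Replacing $G_j$ by a point of this net causes an error $O(a)$. Each point of the net, multiplied into the fixed space, gives one member of a library. We have
$$N_jH_j\le C(K^tN_{j_1}\log n+K^{2D}a^{-D})\le CM^2\log n .$$
Since $N_j>M$, also $H_j\le CM\log n$. The cost is therefore $\lesssim M^2$. Summing over $j$ proves the lemma. □

*Proof of Lemma 3:* We give two constructions, indexed by $p\in\{0,t\}$.

*The outer function.* Let
$$\Gamma(y)=K^{-p/2}\sum_{\zeta\in\mathcal Z}Z_\zeta\cos(2\pi\zeta\cdot y).$$
If $p=0$, take $\mathcal Z=\{(K,0,\dots,0)\}$ and $Z_\zeta=1$. If $p=t$, take $\mathcal Z=\{K,\dots,2K-1\}^t$, with independent standard normal $Z_\zeta$.

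*The inner map.* Let $0\le\chi\le1$ be smooth, equal to 1 on $[-1,1]^d$ and to 0 outside $[-2,2]^d$. For dyadic $\rho\le1/8$ and $z\in\rho\mathbb Z^d/\mathbb Z^d$, put $\chi_{\rho,z}(x)=\chi((x-z)/\rho)$. Let $\ell$ be the smallest power of $1/2$ with $K\ell^\beta\ge\Lambda^3$. Define
$$v_1(x)=\Lambda^{-2}\sum_{\ell\le\rho\le1/8}\ \sum_z\rho^{\beta-1}\chi_{\rho,z}(x)\,b_{\rho,z}\cdot(x-z),\qquad v_2(x)=\frac\Lambda K\sum_z\bar Y_z\,\chi_{\ell,z}(x).$$
Here the $b_{\rho,z}$ are uniform on $[-1,1]^d$, the $Y_z$ are standard normal, and $\bar Y_z$ is $Y_z$ clipped to $[-\Lambda,\Lambda]$. All the variables $Z,b,Y$ are independent. Set
$$h(x)=(x_1+v_1(x)+v_2(x),\,x_2,\dots,x_t).$$
Both $v_1$ and $v_2$ have $C^\beta$ norm $O(1/\Lambda)$. For large $K$, therefore, $h\in\boldsymbol H$ and $1/2\le\partial_1h_1\le2$.

We bound the moments of $\Phi=\int F\,(\Gamma\circ h)$, and may assume $j\ge2$. We use the Maurey–Pisier inequality (Pisier, 1986): for a Lipschitz function $G$ of a standard normal vector,
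$$\|G-EG\|_{(j)}\le C\sqrt j\,\big\||\nabla G|\big\|_{(j)}.\tag{3.9}$$

*Averaging over $Y$ and $Z$.* Every $x$ has some $z$ with $\chi_{\ell,z}(x)=1$, and $\zeta_1\ge K$. Hence $|E_Ye^{2\pi i\zeta\cdot h(x)}|\le Ce^{-\Lambda^2/2}$, and so $\|E_Y\Phi\|_{(j)}\le\sqrt j\,K^{-d}$ for large $K$. Also $|\partial\Phi/\partial Y_z|\le\Lambda|I_z|$, where
$$I_z=K^{-1}\int\chi_{\ell,z}\,F\,(\partial_1\Gamma)\circ h .$$
Let $I$ be the vector $(I_z)$. Applying (3.9) given $Z$ and $b$ yields
$$\|\Phi\|_{(j)}\le\sqrt j\,K^{-d}+C\Lambda\sqrt j\,\big\||I|\big\|_{(j)}.\tag{3.10}$$

Define
$$U_z=K^{-p}\sum_{\zeta\in\mathcal Z}\Big|\int\chi_{\ell,z}Fe^{2\pi i\zeta\cdot h}\Big|^2,\qquad U=\sum_zU_z .$$
If $p=0$, then $|I|^2\le CU$. If $p=t$, then given $h$ the vector $I$ is a linear function of $Z$, with squared Hilbert–Schmidt norm at most $CU$. Moreover, by the Cauchy–Schwarz inequality and a change of variables,
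$$|I|^2\le C\ell^dK^{-2}\int\{(\partial_1\Gamma)\circ h\}^2\le C\ell^dK^{-t}|Z|^2 .$$
The squared operator norm is thus at most $C\min(U,\ell^dK^{-t})$. For $p=t$, a second use of (3.9) gives
$$\big\||I|\big\|_{(j)}\le C\|U\|_{(j)}^{1/2}+C\sqrt j\,\min\{\|U\|_{(j)},\ \ell^dK^{-t}\}^{1/2}.\tag{3.11}$$

*Averaging over the tilts $b$.* We show that
$$\|U\|_{(j)}\le\Lambda^Cj\,\kappa_p,\qquad\kappa_p=K^{-d}+K^{-p}\ell^{2d-p}.\tag{3.12}$$
The successive conditioning below is modelled on the local nondeterminism method of Berman (1973).

Write $x=(x',x'')\in\mathbb T^p\times\mathbb T^{d-p}$, and for fixed $z$ put
$$F_\zeta(x'')=\int\chi_{\ell,z}Fe^{2\pi i\zeta\cdot h}\,dx'.$$
If $p=t$, the map $x'\mapsto h(x',x'')$ is a diffeomorphism of $\mathbb T^t$ with Jacobian at least $1/2$. Bessel's inequality then gives
$$\sum_\zeta\int|F_\zeta|^2dx''\le C\ell^d.\tag{3.13}$$
For $p=0$ this is immediate. Since $F_\zeta$ is supported on a cube of side $4\ell$, it follows that always
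$$U_z\le CK^{-p}\ell^{2d-p}.\tag{3.14}$$

Fix grid points $z_1,\dots,z_{i-1},z$. Let $\Delta_z$ be the distance from $z$ to the earlier points in the maximum metric of the torus, with $\Delta_z=1/2$ if $i=1$. Suppose $\Delta_z\ge64\ell$. Choose a dyadic $\rho\in(\Delta_z/16,\Delta_z/8]$ and a point $z^\circ$ of the $\rho$-grid nearest to $z$. Then $\chi_{\rho,z^\circ}$ equals 1 on the support of $\chi_{\ell,z}$, and it vanishes on the supports belonging to $z_1,\dots,z_{i-1}$.

Let $b''$ be the last $d-p$ coordinates of $b_{\rho,z^\circ}$. This vector does not affect $U_{z_1},\dots,U_{z_{i-1}}$. Let $F_\zeta^0$ be $F_\zeta$ with $b''$ set to zero. The integral in $U_z$ is, in modulus, the Fourier transform of $F_\zeta^0$ on $\mathbb R^{d-p}$ at the point
$$-\zeta_1\Lambda^{-2}\rho^{\beta-1}b''.$$
That point has density at most $\{\Lambda^2/(K\rho^{\beta-1})\}^{d-p}$. By Plancherel's theorem and (3.13), whatever the values of the other variables,
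$$E_{b''}U_z\le\Lambda^CK^{-p}\ell^d(K\rho^{\beta-1})^{-(d-p)}.\tag{3.15}$$
When $p=d$, this follows directly from (3.14).

At most $Ci$ points $z$ have $\Delta_z<64\ell$, and for these we use (3.14). At most $Ci(\rho/\ell)^d$ points lead to a given $\rho$, and for these we use (3.15). Summing first over $z$ and then over $z_1,\dots,z_{i-1}$, we get
$$EU^i\le i\Lambda^C\Big\{K^{-p}\ell^{2d-p}+\sum_\rho K^{-p}\rho^d(K\rho^{\beta-1})^{-(d-p)}\Big\}EU^{i-1}.$$
The summand is a power of $\rho$, so it is bounded by the larger of its values at $\rho=1$ and $\rho=\ell$. The first value is $K^{-d}$. The second is at most $K^{-p}\ell^{2d-p}$, because $K\ell^\beta\ge1$. There are $O(\Lambda)$ scales, and induction on $i$ proves (3.12).

*The moment bounds.* Up to powers of $\Lambda$,
$$\kappa_0\asymp K^{-\min(d,2D)},\qquad\kappa_t\asymp K^{-w^*},\qquad\ell^dK^{-t}\asymp K^{-(D+t)}.$$
If $D\ge t$, take $p=0$. Then (3.10) and (3.12) give (a) for $\Phi$. If $D<t$, take $p=t$ and use the second member of the minimum in (3.11). Since $w^*\ge w$, this again gives (a). Taking $p=t$ and using the first member gives (b) in every case.

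*Normalization.* Condition on the event $\{\|\Gamma\|_\infty\le\Lambda,\ \|\Gamma\|_2\ge1/2\}$. It is certain when $p=0$. When $p=t$ its probability tends to one, by the law of large numbers and a Gaussian union bound over a grid of mesh $c/K$. The conditioning thus changes the moment bounds by at most a factor 2.

Put $\psi=\Gamma\circ h-\int\Gamma\circ h$. This subtracts a constant from the outer function, and in the moment bounds it replaces $F$ by $F-\int F$. It remains to bound $\theta_k(\psi)$ from below.

Let $\Gamma_1$ be the termwise antiderivative of the uncentred $\Gamma$ in $y_1$, so that $\|\Gamma_1\|_2\le\|\Gamma\|_2/K$. A change of variables gives
$$\int\psi\,\partial_1(\Gamma_1\circ h)=\int(\Gamma\circ h)^2\,\partial_1h_1=\|\Gamma\|_2^2 .$$
The Cauchy–Schwarz inequality yields $\|\psi\|_2\ge c\|\Gamma\|_2$. After an integration by parts it also yields $\|\partial_1\psi\|_2\ge cK\|\Gamma\|_2$. Finally, $\|\psi\|_2\le C\|\Gamma\|_2$, and Hölder's inequality gives $\theta_1\le\theta_0^{1-1/k}\theta_k^{1/k}$ for $k\ge1$. Hence $\theta_k(\psi)\ge cK^{2k}$ for every $k\ge0$. □
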